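# Limits of Péclet-robust hierarchical matrix approximation for non-Lipschitz convection fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saunier, Agelas, Anciaux Sedrakian, Ben Gharbia and Claeys showed that, for a $C^1$ convection field with a global cross-section, the interaction of two separated stream tubes has a numerical rank bounded independently of the diffusion parameter $\epsilon$. They asked how much regularity of the field is needed. We study this question for fields $b=(1,v)$ in the unit cube.

In dimension three, the rank can be bounded through a modulus of continuity of $b$ if and only if the modulus satisfies Osgood's condition. For each $\alpha<1$ there are smooth incompressible fields, depending on $\epsilon$ and bounded in $C^\alpha$, for which one admissible block has rank of order $1/\epsilon$. This is the largest possible order.

The whole matrix is more demanding. For every modulus weaker than Lipschitz we construct one incompressible three-dimensional field for which no choice of clusters gives Péclet-robust exponential convergence. For a suitable $\epsilon$ and fine meshes, approximating the inverse stiffness matrix to relative accuracy $t$ takes $t^{-1}$ stored numbers per unknown on any block partition, and $t^{-2}/L$ on any cluster tree with $L$ levels, up to powers of $\log(1/t)$. Plain sparsification achieves $O(t^{-2})$.

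## Introduction

The theory of hierarchical approximation of inverse finite element matrices rests on Caccioppoli inequalities. For elliptic problems they show that admissible blocks have rank $O(\log^{d+1}(1/t))$ at accuracy $t$ [2, 3, 4]. Ma [5] lowered the exponent to $d$. In the presence of convection, the constants depend on the Péclet number.

Le Borne [6] adapted the block structure to constant convection. Saunier et al. [1] then took stream tubes as clusters, and obtained rank $O(\log^{d+1}(1/t))$ uniformly in the Péclet number. They straighten the field by a $C^1$ diffeomorphism, whose distortion enters their constants. At the end of their Section 3.1 they leave open the minimal regularity of the field.

The lower bounds we know of concern other settings, such as a fixed pair of domains for the Helmholtz equation [7]. Rough fields have mainly been studied in transport theory. Osgood's condition is sharp there for uniqueness [9] and for anomalous dissipation [10], and non-Lipschitz fields generically have infinite entropy [11]. These works do not address ranks or storage, but we borrow two ideas from this literature. One is Kumar's rigid translation of the cubes of a Cantor construction [8], see also [9]. The other, in the spirit of [11], is that a non-Lipschitz modulus leaves room for arbitrarily complicated flows at small scales.

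For fields $b=(1,v)$ in the unit cube, we prove the following.

- **Osgood's condition suffices for separated tubes.** The rank is $O(\log^d(1/t))$, uniformly in $\epsilon$ (Proposition 2.2). In dimension two, coercivity makes a modulus unnecessary.
- **In dimension three it is necessary** for a bound in terms of the modulus. For any other modulus, smooth incompressible fields depending on $\epsilon$ give rank $\epsilon^{-1+o(1)}$ at a fixed accuracy. Under a Lipschitz bound $\Lambda$, the worst rank is $e^{\Theta(\Lambda)}$ (Corollary 2.7).
- **Below Lipschitz regularity, no partition is Péclet-robust** in dimension three. For one fixed field, the worst storage per unknown over $\epsilon$ and fine meshes is at least a power of $1/t$ (Proposition 3.4).
- **That lower bound is sharp up to logarithms**, as a bound on storage times cluster overlap (Proposition 3.5).

Section 1 fixes the setting. Section 2 treats a pair of tubes, and Section 3 treats the whole matrix. Section 4 concludes.

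## 1. Problem setting

Let $\Omega=(0,1)^d$ with $d\ge2$, and write $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$. The field $b=(1,v)$ is continuous on $\mathbb R^d$, with $B=\sup|b|<\infty$. We assume that $\operatorname{div}b$ and $\beta$ belong to $L^\infty(\mathbb R^d)$ and that $\beta-\frac12\operatorname{div}b\ge\beta_0>0$. For $0<\epsilon\le1$ set
$$a(u,w)=\int_\Omega\epsilon\nabla u\cdot\nabla w+(b\cdot\nabla u)w+\beta uw .$$
The solution operator $G$ maps $f\in L^2(\Omega)$ to the function $u\in H_0^1(\Omega)$ with $a(u,w)=\langle f,w\rangle$ for all $w\in H^1_0(\Omega)$.

Unmarked norms are $L^2$ norms or the associated operator norms, so $\|G\|\le1/\beta_0$. We write $G|_{\tau\times\sigma}=1_\tau G1_\sigma$. The singular values of $X$ are $s_k(X)$, and $\operatorname{rank}_tX$ is the number of those exceeding $t$. It is the least rank of an approximation with error at most $t$.

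A *streamline* is the graph of a solution of $\xi'=v(x,\xi)$ on $[0,1]$. A *tube* is a union of streamlines. Distances between tubes are measured in the slab $\Sigma=[0,1]\times\mathbb R^{d-1}$.

A *modulus* is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ that vanishes exactly at $0$. The field has modulus $\mu$ if $|b(z)-b(z')|\le\mu(|z-z'|)$. The modulus is *Osgood* if $\int_0^1ds/\mu(s)=\infty$. Concavity and monotonicity give
$$\min(s,r)\le\frac{r}{\mu(r)}\,\mu(s)\qquad(r,s>0).\tag{1}$$

Our examples are *channel fields*. By this we mean that $d=3$, $\beta=1$, $\operatorname{div}b=0$, and $v$ vanishes outside $\Omega$. A smooth channel field meets all the assumptions of [1, Section 3]: it never vanishes, each streamline crosses $\{x=0\}$ once, and the flow straightens $\Omega$ into a cube.

**Lemma 1.1.** *For a channel field and $u=Gf$,*
$$\epsilon\|\nabla u\|^2+\|u\|^2\le\|f\|\|u\|,\qquad\sup_x\|u(x,\cdot)\|^2\le2\|f\|\|u\|.\tag{2}$$
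*Moreover $\operatorname{rank}_tG\le1/(t^2\epsilon)$.*

*Proof.* Testing with $u$ gives the first bound. Put $m(x)=\frac12\|u(x,\cdot)\|^2$ and $\zeta(x)=e^{-(x-x_0)_+/\epsilon}$. Since $\operatorname{div}_yv=0$,
$$\|f\|\|u\|\ge a(u,\zeta u)\ge\int_0^1(\epsilon\zeta'+\zeta)m'\,dx=m(x_0).$$

For the rank we count as in [15]. Let $u_1,\dots,u_k$ be the left singular vectors with singular value above $t$. On their span, (2) gives $\epsilon\|\nabla u\|^2\le\|u\|^2/t$ and $\|u(x,\cdot)\|^2\le2\|u\|^2/t$. Hence $\sum_i\langle u_i(x,\cdot),\phi\rangle^2\le2/t$ for each unit vector $\phi\in L^2((0,1)^2)$.

Expand in Dirichlet eigenfunctions of the unit square, which has at most $\lambda/(4\pi)$ eigenvalues up to $\lambda$. We get
$$k\le\frac2t\,\frac\lambda{4\pi}+\frac{k}{\lambda t\epsilon}.$$
Take $\lambda=2/(t\epsilon)$. ∎

Let $A$ be the $\mathbb P_1$ stiffness matrix on a shape-regular quasi-uniform mesh of size $h$, with $N\asymp h^{-3}$ interior nodes. Let $\Omega_i$ be the barycentric dual cell of node $i$, and put $J\xi=\sum_i\xi_i1_{\Omega_i}$. For any matrix $X$, the singular values of $JXJ^*$ are comparable to those of $h^3X$. In statements about $A$, constants may depend on $B$ and on the mesh regularity.

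**Lemma 1.2.** *For a channel field, $\|G-JA^{-1}J^*\|\le Ch\epsilon^{-5/2}$. If $h\le c\epsilon^{5/2}$, then $\|A^{-1}\|\asymp h^{-3}$.*

*Proof.* Let $\Phi\xi$ be the finite element function with nodal values $\xi$. By convexity of $\Omega$ and (2), we have $|u|_{H^2}\le\|\Delta u\|\le C\epsilon^{-3/2}\|f\|$. Céa's lemma then gives $\|G-\Phi A^{-1}\Phi^*\|\le Ch\epsilon^{-5/2}$. Next,
$$JA^{-1}J^*-\Phi A^{-1}\Phi^*=(J-\Phi)A^{-1}J^*+\big((J-\Phi)A^{-T}\Phi^*\big)^*.$$
We have $\|(J-\Phi)\xi\|\le Ch\|\nabla\Phi\xi\|$ and $\|J\xi\|\le C\|\Phi\xi\|$. The discrete energy estimate therefore bounds both terms by $Ch\epsilon^{-1/2}$.

Finally $c\le\|G\|\le1$, where the lower bound follows by applying the differential operator to one fixed test function. ∎

## 2. The case of separated tubes

### 2.1. Caccioppoli inequality under Osgood's condition

It is observed in [1, (8)] that a cut-off $\eta$ with $b\cdot\nabla\eta\le0$ gives a Péclet-uniform Caccioppoli inequality. We build such cut-offs from the least cost of leaving the streamlines, a continuous version of the chain cost in [13]. We need only the one-sided bound
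$$(v(x,y)-v(x,y'))\cdot(y-y')\le|y-y'|\,\mu(|y-y'|).\tag{3}$$
Given $\delta>0$, let $\rho\in(0,1]$ satisfy
$$\int_{B\rho}^{\delta}\frac{ds}{\mu(s)}\ge2.\tag{4}$$
Such a $\rho$ exists whenever $\mu$ is Osgood.

**Lemma 2.1.** *Assume (3) and (4). Let $\tau,\sigma$ be tubes with $\operatorname{dist}(\tau,\sigma)\ge\delta$. There is a 1-Lipschitz function $\Theta\ge0$ on $\Sigma$ with $\Theta=0$ on $\tau$, $\Theta\ge\rho$ on $\sigma$, and $b\cdot\nabla\Theta\ge0$ almost everywhere.*

*Proof.* Let $\Theta(z)$ be the infimum of $\int|\dot\gamma-b(\gamma)|\,ds$ over Lipschitz paths in $\Sigma$ from $z$ to $\tau$, of any duration. Prepending a segment run at high speed shows that $\Theta$ is 1-Lipschitz. Prepending a piece of streamline costs nothing. So $\Theta$ is nondecreasing along streamlines, and $b\cdot\nabla\Theta\ge0$.

Suppose that a path $\gamma=(X,Y)$ of duration $s_*$ joins $\sigma$ to $\tau$ at cost less than $\rho$. Write $\dot\gamma-b(\gamma)=g=(g_x,g_y)$. Since $X$ stays in $[0,1]$, we have $s_*<1+\rho\le2$.

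Let $\xi$ be a streamline of $\sigma$ through $\gamma(0)$, and put $D=|Y-\xi(X)|$. Then $D(0)=0$ and $D(s_*)\ge\delta$. By (3), almost everywhere,
$$\dot D\le\mu(D)+|g_y-g_x\,v(X,\xi(X))|\le\mu(D)+B|g|.$$
The function $F(s)=B\rho+\int_0^s\mu(D)$ thus satisfies $D\le F$ and $\dot F\le\mu(F)$. This gives $\int_{B\rho}^\delta ds/\mu\le s_*<2$, contrary to (4). ∎

**Proposition 2.2.** *Under the assumptions of Lemma 2.1, for every $\epsilon$ and every integer $p\ge1$,*
$$\operatorname{rank}_{2^{-p}/\beta_0}G|_{\tau\times\sigma}\le C_d\,(p/\rho)^d .$$

*Proof.* For $0\le j\le p$ put $\omega_j=\{z\in\Omega:\Theta(z)\le\rho(1-j/p)\}$. For $j\ge1$, let $\eta_j$ be the piecewise affine function of $\Theta$ that equals $1$ for $\Theta\le\rho(1-j/p)$ and $0$ for $\Theta\ge\rho(1-(j-1)/p)$. Then $b\cdot\nabla\eta_j\le0$, and $\eta_j$ vanishes on $\sigma$. For $u=G(1_\sigma f)$,
$$0=a(u,\eta_j^2u)=\epsilon\|\nabla(\eta_ju)\|^2-\epsilon\|u\nabla\eta_j\|^2+\int(\beta-\tfrac12\operatorname{div}b)\eta_j^2u^2-\int\eta_ju^2\,b\cdot\nabla\eta_j .$$
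Hence $\|\nabla(\eta_ju)\|\le(p/\rho)\|u\|_{L^2(\omega_{j-1})}$.

Let $Z_j$ be the closure of the space of these solutions in $L^2(\omega_j)$. The restriction $\Pi_j:Z_{j-1}\to Z_j$ factors through $u\mapsto\eta_ju$ and the embedding $H_0^1(\Omega)\subset L^2(\Omega)$. Therefore $s_i(\Pi_j)\le C(p/\rho)i^{-1/d}$.

Horn's inequality [14] states that $\prod_{i\le k}s_i(XY)\le\prod_{i\le k}s_i(X)s_i(Y)$. With $k!\ge(k/e)^k$ it yields
$$s_k(\Pi_p\cdots\Pi_1)\le\big(C'p\,\rho^{-1}k^{-1/d}\big)^p .$$
This is at most $2^{-p}$ for $k\ge(2C'p/\rho)^d$. We conclude from $\tau\cap\Omega\subset\omega_p$ and $\|G\|\le1/\beta_0$. ∎

**Remark 2.3.** If $d=2$, coercivity gives $\partial_yv=\operatorname{div}b\le2\|\beta\|_\infty$, so (3) holds with a linear $\mu$. The constant $\rho$ then depends only on $\delta$, $B$ and $\|\beta\|_\infty$. The obstruction below cannot appear in planar experiments such as those of [1].

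### 2.2. Interlaced tubes

We now let a third body of fluid carry information between two distant tubes. It starts interlaced with $\sigma$ at scale $\sqrt\epsilon$, separates from it, crosses the domain, and ends interlaced with $\tau$. To preserve the information, we move it by translations, using the device of [8].

**Lemma 2.4.** *Let $r>0$, $0<\kappa\le1$ and $K\ge1$. Let $c_i:[0,1]\to\mathbb R^2$ be finitely many smooth paths, constant near $0$ and $1$, with*
$$|c_i'|+|c_i''|\le Kr,\qquad|c_i(s)-c_j(s)|_\infty\ge2(1+\kappa)r\quad(i\ne j).$$
*There is a smooth field $V(s,y)$ with $\operatorname{div}_yV=0$ that equals $c_i'(s)$ for $|y-c_i(s)|_\infty\le r$. It is compactly supported in $\bigcup_i\{0<s<1,\ |y-c_i(s)|_\infty<(1+\kappa)r\}$, and*
$$|V|+r|\nabla_yV|+|\partial_sV|\le CK^2\kappa^{-2}r .$$

*Proof.* Take $\chi=1$ on $[-1,1]^2$, compactly supported in $(-1-\kappa,1+\kappa)^2$, with derivatives of order $k$ bounded by $C\kappa^{-k}$. Let $l_i(s,\cdot)$ be the affine function that vanishes at $c_i(s)$ and has $\nabla^\perp l_i=c_i'(s)$. Set $V=\nabla_y^\perp\sum_i\chi((y-c_i)/r)\,l_i$. The terms have disjoint supports, and the bounds follow by differentiation. ∎

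The next lemma says that a signal survives along a curve that is nearly a streamline. Its proof uses a barrier of Krylov–Safonov type.

**Lemma 2.5.** *For each $C_0$ there are $r_*,t_0>0$ with the following property. Let $b$ be a channel field, $r\le r_*$ and $r^2/9\le\epsilon\le r^2$. Let $\gamma:[0,1]\to(r,1-r)^2$ be smooth, with*
$$|\gamma'|\le C_0,\qquad|\gamma''|\le C_0/r,\qquad|v(x,y)-\gamma'(x)|\le C_0r\ \text{ for }|y-\gamma(x)|\le r .$$
*Let $f$ and $g$ be the $L^2$-normalized indicator functions of*
$$S=\{0<x<\tfrac18,\ |y-\gamma(x)|<r\},\qquad R=\{\tfrac78<x<\tfrac{15}{16},\ |y-\gamma(x)|<\tfrac r2\}.$$
*Then $\langle Gf,g\rangle\ge2t_0$.*

*Proof.* Put $\mathcal L=-\epsilon\Delta+b\cdot\nabla+1$ and $\phi=1-|y-\gamma(x)|^2/r^2$. Where $\phi>0$, the assumptions give
$$|b\cdot\nabla\phi|+\epsilon|\Delta\phi|+r|\partial_x\phi|\le C,\qquad\epsilon|\nabla\phi|^2\ge\tfrac49(1-\phi).$$
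The function $\psi=e^{-kx}\phi_+^3$ is $C^2$. If $kr\le1$, then
$$\begin{aligned}\mathcal L\psi&=e^{-kx}\phi_+\big[(1-k-\epsilon k^2)\phi^2+3\phi\,(b\cdot\nabla\phi-\epsilon\Delta\phi+2\epsilon k\,\partial_x\phi)-6\epsilon|\nabla\phi|^2\big]\\&\le e^{-kx}\phi_+\big[-k\phi^2+C'\phi-2\big],\end{aligned}$$
where $C'$ depends only on $C_0$. Choose $k=C'^2/8$ and $r_*\le1/k$, so that $\mathcal L\psi\le0$.

Let $\zeta(x)$ increase smoothly from $\zeta(0)=0$ to $\zeta=1$ on $[\frac18,1]$. The function $w=\zeta\psi-e^{(x-1)/\epsilon}$ satisfies $\mathcal Lw\le C1_S$ in $\Omega$ and $w\le0$ on $\partial\Omega$. The maximum principle gives $CG1_S\ge w$.

On $R$ we have $w\ge(3/4)^3e^{-k}-e^{-1/(16\epsilon)}$, which exceeds a positive constant once $r_*$ is small. Since $|R|=|S|/8$, the claim follows. ∎

Given a modulus $\mu$ and numbers $\kappa_j\in(0,1]$, define
$$r_0=10^{-3},\qquad r_j=\frac{r_{j-1}}{2+\kappa_j},\qquad m_j=\frac{2^{-j}}{\mu(2^{-j})},\qquad K_n=\sum_{j=1}^n\frac{m_j}{\kappa_j^2}.$$

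**Proposition 2.6.** *There are absolute constants $C,n_0,t_0$ such that, for $n\ge n_0$, there exist a smooth channel field with modulus $CK_n\mu$ and tubes $\tau,\sigma$ with*
$$\operatorname{rank}_{t_0}G|_{\tau\times\sigma}\ge t_04^n\qquad\text{whenever }r_n^2/9\le\epsilon\le r_n^2 .$$
*The tubes have connected open cross-sections, diameters at most $1.1$ and distance at least $0.7$. They are thus admissible in the sense of [1] with parameter $1$. For $h$ small enough, the corresponding block of $A^{-1}$ has at least $t_04^n$ singular values above $c\|A^{-1}\|$.*

*Proof.* **Separation.** Put $y_*=(0.1,0.5)$. For a word $e=(e_1,\dots,e_j)$ with letters in $\{-1,1\}^2$, put $y_j(e)=y_*+20\sum_{i\le j}r_ie_i$. Since $r_i\ge2r_{i+1}$, distinct words of length $j$ give points at $\ell^\infty$ distance at least $40r_j$.

A square of level $j$ has half-width $r_j$, and is labelled by a word $e$ of length $j$ and a colour $c\in\{0,1\}$. Its parent has the same colour and the word without its last letter. We perform steps $j=n,n-1,\dots,1$. During step $j$, the square $(e,c)$ has centre
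$$y_{j-1}(e)+\lambda e_j+c\,\lambda'\,(2,1).$$
Here $\lambda$ moves from $20r_j$ to $(1+\kappa_j)r_j$, and $\lambda'$ moves from $8r_j$ to $8r_{j-1}$, both with a fixed smooth profile.

Because $r_{j-1}=(2+\kappa_j)r_j$, each square ends step $j$ inside the starting position of its parent. During the step, the centres stay at $\ell^\infty$ distance at least $2(1+\kappa_j)r_j$:

- If the first $j-1$ letters differ, the distance is at least $40r_{j-1}-40r_j-16r_{j-1}\ge4r_j$.
- If these letters and the colours agree, it is at least $2\lambda$.
- If these letters agree and the colours differ, it is at least $\lambda'/2\ge4r_j$. Indeed $e_j-e_j'$ lies on a coordinate axis or a diagonal, and $(2,1)$ is at distance at least $\frac12$ from these four lines.

Lemma 2.4 therefore gives a field $V_j$ for step $j$, with an absolute constant $K$. We run it as $v_j=\theta_j^{-1}V_j((x-x_j)/\theta_j,y)$ on an interval $[x_j,x_j+\theta_j]$ of length
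$$\theta_j=r_j+\frac{m_j}{10\kappa_j^2K_n}.$$
Since $\sum\theta_j<\frac18$, these intervals fit consecutively in $[\frac14,\frac38]$. From $\theta_j\ge r_j$, $r_j\le2^{-j}$ and (1) we get
$$|v_j(z)-v_j(z')|\le\frac{C}{\kappa_j^2\theta_j}\min(|z-z'|,2^{-j})\le CK_n\,\mu(|z-z'|).$$

**Crossing.** For $\frac38\le x\le\frac12$, translate the level 0 square of colour 1 along a segment until its centre is $(\frac12,\frac12)$. We use Lemma 2.4 for this one square, with $\kappa=1$. This field also has modulus $CK_n\mu$, by (1) and $K_n\ge m_1$.

Set $v=0$ in the rest of $\{x\le\frac12\}$, and extend it by $v(1-x,(1,1)-y)=v(x,y)$. This reflection maps streamlines to streamlines. The pieces of $v$ have disjoint supports, so at most two of them contribute to $v(z)-v(z')$. Hence $v$ has modulus $CK_n\mu$.

**Tubes.** Let $\sigma$ be the tube through $\{\frac38\}\times\{|y-y_*|_\infty<2r_0\}$. This cross-section does not move for $x\ge\frac38$. For $x\le\frac38$, $v$ is supported in $\{|y-y_*|_\infty\le0.04\}$. So $\sigma$ lies entirely in that cylinder. Let $\tau$ be its reflection. The stated geometry follows.

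**Rank.** For each word $e$ of length $n$ define a curve $\gamma_e$ as follows.

- On $[0,\frac18]$ it is the initial centre of the square $(e,0)$.
- On $[\frac18,\frac14]$, where $v=0$, it slides by $8r_n(2,1)$ to the centre of $(e,1)$.
- On $[\frac14,\frac12]$ it follows the centre of $(e,1)$, which is carried rigidly inside its ancestors.

Then $\gamma_e(\frac12)=(\frac12,\frac12)+\sum_i(1+\kappa_i)r_ie_i$. We may therefore continue it smoothly by $\gamma_e(x)=(1,1)-\gamma_{-e}(1-x)$.

During step $j$ we have $|\gamma_e'|\le Cr_j/\theta_j\le C$ and $|\gamma_e''|\le Cr_j/\theta_j^2\le C/r_n$. Within distance $r_n$ of the curve, $v-\gamma_e'$ is $O(r_n)$ during the two slides and zero otherwise. Thus Lemma 2.5 applies with $r=r_n$ and an absolute $C_0$.

It gives orthonormal families $(f_e)$ and $(g_e)$, supported in compact subsets of $\sigma$ and $\tau$. The matrix $(\langle Gf_e,g_{e'}\rangle)$ has order $4^n$, norm at most $1$ and trace at least $2t_04^n$. The trace is at most the sum of the singular values, so at least $t_04^n$ of them exceed $t_0$.

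For small $h$, the vectors $J^*f_e$ and $J^*g_e$ are supported on nodes of $\sigma$ and $\tau$. Lemma 1.2 then gives the last claim. ∎

**Corollary 2.7.** *The following hold for smooth channel fields and tubes at distance at least $0.7$.*

1. *If $\mu$ is not Osgood, there is $K$ such that, for each small $\epsilon$, some field with modulus $K\mu$ and some pair of tubes have $\operatorname{rank}_{t_0}G|_{\tau\times\sigma}\ge\epsilon^{-1+o(1)}$.*
2. *If $\mu(s)=s^\alpha$ with $0<\alpha<1$, this bound improves to $c_\alpha/\epsilon$. By Lemma 1.1, the whole operator has rank at most $1/(t_0^2\epsilon)$.*
3. *The supremum of $\operatorname{rank}_{t_0}G|_{\tau\times\sigma}$ over $\epsilon$, the tubes and the $\Lambda$-Lipschitz fields is $e^{\Theta(\Lambda)}$ as $\Lambda\to\infty$.*

*Proof.* Choose $n$ with $r_{n+1}<\sqrt\epsilon\le r_n$. Then $n\le\log_2(1/\epsilon)$ and
$$4^n=(r_0/r_n)^2\prod_{j\le n}(1+\kappa_j/2)^{-2}\ge c\,\epsilon^{-1}\exp\Big(-\sum_{j\le n}\kappa_j\Big).$$
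If $\mu$ is not Osgood, then $\sum m_j\le2\int_0^1ds/\mu<\infty$. We can then take $\kappa_j\to0$ so slowly that $K_n$ stays bounded, which proves 1. For 2, take $\kappa_j=j^{-2}$.

For the lower bound in 3, take $\mu(s)=s$ and $\kappa_j=1$, so that $K_n=n$. The upper bound is Proposition 2.2 with $\rho=0.7e^{-2\Lambda}/B$ and $B\le1+\Lambda$. ∎

These fields must depend on $\epsilon$, since Proposition 2.2 covers each fixed smooth field. Part 3 shows that the constant in [1, Proposition 3.5] is, in the worst case, exponential in $\|\nabla b\|_\infty$.

## 3. Study of arbitrary partitions

One could hope that other clusters do better than tubes. Let $H$ be an $N\times N$ matrix, given with any partition of its index set into products $\tau\times\sigma$, and let $k_{\tau\sigma}$ be the block ranks. We define its *storage per unknown* and its *overlap* by
$$\operatorname{st}(H)=\frac1N\sum_{\tau\times\sigma}k_{\tau\sigma}(\#\tau+\#\sigma),\qquad\operatorname{ov}(H)=\frac1N\Big(\sum_\tau\#\tau+\sum_\sigma\#\sigma\Big).$$
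The last two sums run over the distinct row clusters and the distinct column clusters of the nonzero blocks.

Storing some blocks densely saves at most a factor 2 over $\operatorname{st}(H)$. We always have $\operatorname{ov}(H)\le\operatorname{st}(H)$. If the clusters come from a tree with $L$ levels, then $\operatorname{ov}(H)\le2L$. No admissibility condition is assumed.

### 3.1. A mixing layer

We first plant a matrix without low-rank structure inside $G$. Let $m\ge2$ be an integer and $M=2m^2$. Constants in this subsection are absolute.

**Lemma 3.1.** *There is $Q\in\{-1,1\}^{M\times M}$ with zero row and column sums such that, for all index sets $I,I'$,*
$$\|Q|_{I\times I'}\|^2\le C(\#I+\#I')\log M.\tag{5}$$

*Proof.* Let $Q_0$ have order $M/2$ and independent random signs. Fix $I,I'$ with $\#I+\#I'=k$. Hoeffding's inequality on $\frac14$-nets of the two unit spheres gives
$$\mathbb P\big(\|Q_0|_{I\times I'}\|>2\lambda\big)\le2\cdot9^ke^{-\lambda^2/2}.$$
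There are at most $M^k$ such pairs. Taking $\lambda^2=Ck\log M$ and summing over $k$, we find a $Q_0$ that satisfies (5). Set $Q=\begin{pmatrix}Q_0&-Q_0\\-Q_0&Q_0\end{pmatrix}$. ∎

Put $W_{ij}=(1+Q_{ij})/M$. Each row and column of $W$ has $m^2$ entries equal to $m^{-2}$, and the others vanish. By König's theorem there are permutations $\pi_1,\dots,\pi_{m^2}$ with
$$W_{ij}=m^{-2}\,\#\{\ell:\pi_\ell(j)=i\}.$$

We work in the variable $Y=(y-y_0)/\sqrt\epsilon$. Cut the rectangle $(0,M^2)\times(0,M)$ into square *cells* $E_1,\dots,E_M$, each identified with $E=(0,M)^2$. Let $\nu=M^{-2}$. Cut the plane into square *pieces* of side $\nu/m$, labelled $\nu$-periodically by $\ell=1,\dots,m^2$. The *core* of a piece is the concentric square whose side is smaller by the factor $1+\nu$.

We move each core of label $\ell$ in $E_j$ to the same position in $E_{\pi_\ell(j)}$, in three stages.

1. Dilate the lattice of centres by 2. The lines halfway between its rows and columns are then at $\ell^\infty$ distance at least $\nu/m$ from all sites.
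2. Carry out the permutation by transpositions, moving one core at a time along these lines and using one spare site.
3. Undo the dilation.

This takes at most $M^C$ straight moves. Lemma 2.4 with $\kappa=\nu$ realizes the motion by a field $V$ with $\|V\|_{C^1}\le M^C$, supported over the box $\mathcal B=(-M,3M^2)\times(-M,3M)$.

For $0<\theta\le\frac1{16}$, we call
$$v(x,y)=\frac{\sqrt\epsilon}{\theta}\,V\Big(\frac{x-1/2}{\theta},\frac{y-y_0}{\sqrt\epsilon}\Big)\tag{6}$$
a *mixer*. Let $E'=(M/4,3M/4)^2$, with copies $E_j'\subset E_j$. Put
$$S_j=(0,\tfrac14)\times E_j',\qquad R_i=(\tfrac34,1)\times E_i',\qquad S=\bigcup_jS_j,\qquad R=\bigcup_iR_i .$$
With $U(s)=e^{s(\Delta_Y-1)}$ on $L^2(\mathbb R^2)$, define $T:L^2(S_1)\to L^2(R_1)$ by
$$(Tf)(x)=\int_0^{1/4}U(x-x'-2\theta)f(x')\,dx'.$$
Then $\|T\|\le\frac14$. The Gaussian kernel gives $\langle T1_{S_1},1_{R_1}\rangle\ge c_0|S_1|$ for an absolute $c_0\in(0,\frac14]$.

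**Lemma 3.2.** *There are constants $C_1,C_2$ with the following property. Let $\theta=M^{-C_1}$ and $\epsilon\le M^{-C_2}$. If a channel field equals the mixer (6) on $(0,1)\times(y_0+\sqrt\epsilon\,\mathcal B)\subset\Omega$, then*
$$\|G|_{R\times S}-W\otimes T\|\le C/M .$$

*Proof.* All norms are taken in the variables $(x,Y)$, and $\nabla=\nabla_Y$. Let $f=(f_j)\in L^2(S)$ and $g=(g_i)\in L^2(R)$ have norm 1, and let $u=Gf$. By (2), the quantities $\|u\|$, $\|\nabla u\|$, $\sqrt\epsilon\|\partial_xu\|$ and $\sup_x\|u(x)\|$ are at most $\sqrt2$. With $\tilde v=v/\sqrt\epsilon$, we have for $\psi\in H^1$
$$a(u,\psi)=\int_0^1\epsilon\langle\partial_xu,\partial_x\psi\rangle+\langle\nabla u,\nabla\psi\rangle+\langle u,\psi\rangle-\langle u,\partial_x\psi+\tilde v\cdot\nabla\psi\rangle\,dx.\tag{7}$$
We shall choose for $\psi$ an approximate solution of the adjoint problem with data $g$.

**Cut-offs.** Take $\chi\in C_c^\infty(E;[0,1])$ with $\chi=1$ on $E'$ and $|\nabla\chi|\le C/M$. Take smooth $\nu$-periodic functions $\varphi_\ell:\mathbb R^2\to[0,1]$, translates of each other, supported in the cores of label $\ell$. We choose them so that $|\nabla\varphi_\ell|\le M^C$ and $\varphi=\sum_\ell\varphi_\ell$ has mean $\bar\varphi\ge1-C\nu$.

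If $\phi$ is $\nu$-periodic with values in $[0,1]$ and mean $\bar\phi$, the $L^1$ Poincaré inequality on each period gives
$$\Big|\int_{\mathbb R^2}(\phi-\bar\phi)FP\Big|\le C\nu\|\nabla(FP)\|_{L^1}\le C\nu\|F\|_{H^1}\|P\|_{H^1}.\tag{8}$$

**The test function.** Put $x_1=\frac12$, $x_2=x_1+\theta$, $x_3=x_1+2\theta$, and
$$w_i(x)=\int_x^1U(x'-x)g_i(x')\,dx',\qquad P_i=w_i(x_3),$$
$$F_j=\int_0^{1/4}U(x_1-x')f_j(x')\,dx',\qquad q_j=\sum_\ell\varphi_\ell P_{\pi_\ell(j)}.$$
The Fourier transform in $Y$ shows that $\|\partial_xw_i\|+\sup_x\|w_i(x)\|_{H^1}\le C\|g_i\|$ and $\|F_j\|_{H^1}\le C\|f_j\|$. Since the $\pi_\ell$ are permutations, $\sum_j\|q_j\|^2=\sum_i\|\varphi P_i\|^2\le C$. Define $\psi$ as follows, extending it by zero.

- For $x\ge x_3$, it equals $\chi w_i(x)$ on $E_i$.
- On $[x_2,x_3]\times E_i$ it is affine in $x$, from $\chi\varphi P_i$ to $\chi P_i$.
- On $[x_1,x_2]$ it is carried by the moving cores. Thus $\psi(x_1)=\chi q_j$ on $E_j$.
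- For $x\le x_1$, it equals $\chi\,U(x_1-x)q_j$ on $E_j$.

Then $\psi\in H^1$ is supported over $\mathcal B$, with $\sup_x\|\psi(x)\|_{H^1}\le M^C$ and $\|\partial_x\psi\|\le M^C\theta^{-1/2}$.

**Residual.** The first term of (7) is at most $M^C\sqrt{\epsilon/\theta}$.

On $[x_1,x_3]$, the second and third terms contribute at most $M^C\sqrt\theta$. The fourth term vanishes on $[x_1,x_2]$. On $[x_2,x_3]$ it contributes at most
$$\sup_x\|u(x)\|\,\Big(\sum_i\|(1-\varphi)P_i\|^2\Big)^{1/2}\le C\sqrt\nu=C/M,$$
by (8) with $\phi=1-\varphi$.

Outside $[x_1,x_3]$ we have $\tilde v=0$ on $\mathcal B$. There $\psi=\chi w$ on each cell, where $-\partial_xw-\Delta w+w$ equals $g_i$ downstream and $0$ upstream. So the last three terms of (7) give $\langle u,g\rangle$, plus the sum over the cells of
$$\int\langle\nabla u,w\nabla\chi\rangle-\langle u\nabla\chi,\nabla w\rangle\,dx .$$
This sum is $O(1/M)$, because the integrals $\int\|w\|_{H^1}^2\,dx$ have a bounded sum. Upstream, that bound follows from the energy identity and $\sum_j\|q_j\|^2\le C$.

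**Inflow boundary.** Let $\varrho(x)=(e^{-x/\epsilon}-e^{-1/\epsilon})/(1-e^{-1/\epsilon})$. Then $\psi-\varrho\,\psi(0)\in H_0^1$ and $\|\varrho\|_{L^2(0,1)}\le\sqrt\epsilon$. The terms of $a(u,\varrho\,\psi(0))$ that contain $\partial_xu$ add up to
$$\int_0^1(\epsilon\varrho'+\varrho)\,\partial_x\langle u,\psi(0)\rangle\,dx=0,$$
since $\epsilon\varrho'+\varrho$ is constant and $u$ vanishes at both ends. The other terms, and $\langle f,\varrho\,\psi(0)\rangle$, are at most $M^C\sqrt\epsilon/\theta$.

Testing the equation with $\psi-\varrho\,\psi(0)$ now gives
$$|\langle u,g\rangle-\langle f,\psi\rangle|\le C/M+M^C\big(\sqrt\theta+\sqrt\epsilon/\theta\big).$$
This is $O(1/M)$ if we take $C_1$ large, and then $C_2$ large.

**Averaging.** By (8) for each $\varphi_\ell$, whose mean is $\bar\varphi/m^2$, and Cauchy–Schwarz in $j$,
$$\langle f,\psi\rangle=\sum_{\ell,j}\int\varphi_\ell F_jP_{\pi_\ell(j)}=\bar\varphi\sum_{i,j}W_{ij}\langle F_j,P_i\rangle+O(m^2\nu).$$
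Finally $\langle F_j,P_i\rangle=\langle Tf_j,g_i\rangle$, and both $m^2\nu$ and $1-\bar\varphi$ are $O(1/M)$. ∎

### 3.2. Partitioning

We next show that $W\otimes T$ is expensive on every partition. The proof is a discrepancy argument, as in communication complexity. It must allow for clusters that cut the cells in arbitrary proportions.

Let $\mathcal H$ be a finite sum of nonzero operators $1_\tau\mathcal H1_\sigma$ of ranks $k_{\tau\sigma}$, over disjoint measurable products $\tau\times\sigma$. For a given mixer put
$$\mathcal K=\sum_{\tau\times\sigma}k_{\tau\sigma}\big(|\tau\cap R|+|\sigma\cap S|\big),\qquad\mathcal D=\sum_\tau|\tau\cap R|+\sum_\sigma|\sigma\cap S|,$$
where $\mathcal D$ counts each distinct cluster once.

**Lemma 3.3.** *If $\|\mathcal H|_{R\times S}-W\otimes T\|\le\frac12c_0M^{-1/2}$, then $\mathcal K\mathcal D\ge c\,|R|^2M/\log M$.*

*Proof.* Normalize the measure so that $|R_i|=|S_j|=1$. The rows and columns of $W$ have Euclidean norm $\sqrt{2/M}$, so
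$$\|\mathcal H|_{R_i\times S}\|\le M^{-1/2},\qquad\|\mathcal H|_{R\times S_j}\|\le M^{-1/2}.\tag{9}$$
Consider
$$\Gamma=\sum_{i,j}Q_{ij}\langle\mathcal H1_{S_j},1_{R_i}\rangle .$$
Since $\sum_{i,j}Q_{ij}W_{ij}=M$, the same sum for $W\otimes T$ is at least $c_0M$. The functions $\sum_iQ_{ij}1_{R_i}$ have norm $\sqrt M$, so for each $j$ the two sums over $i$ differ by at most $c_0/2$. Hence $\Gamma\ge c_0M/2$.

For a block $\tau\times\sigma$, let $\lambda_i$ and $\lambda_j'$ be $|\tau\cap R_i|$ and $|\sigma\cap S_j|$ rounded down to powers of 2. We discard the indices for which these measures vanish. Then
$$\Gamma=\sum_{\tau\times\sigma}\sum_{i,j}Q_{ij}\langle\mathcal H1_{\sigma\cap S_j},1_{\tau\cap R_i}\rangle=\Gamma_1+\Gamma_2,$$
where $\Gamma_1$ collects the terms with $\lambda_j'\le\lambda_i$. Write $\Gamma_1=\sum_{\tau\times\sigma}\sum_i\langle\phi_i,\psi_i\rangle$, with
$$\phi_i=1_{\sigma\cap S}\,\mathcal H^*1_{\tau\cap R_i},\qquad\psi_i=\sum_{j:\,\lambda_j'\le\lambda_i}Q_{ij}1_{\sigma\cap S_j}.$$
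Blocks with the same $\tau$ have disjoint $\sigma$. So (9) gives
$$\sum_{\tau\times\sigma}\sum_i\|\phi_i\|^2\le\frac1M\sum_\tau|\tau\cap R|\le\frac{\mathcal D}M.\tag{10}$$

Now fix a block. For each power of two $\lambda$, let $I_\lambda=\{i:\lambda_i\ge\lambda\}$ and $I_\lambda'=\{j:\lambda_j'=\lambda\}$. Then $\sum_\lambda\lambda\,\#I_\lambda\le2|\tau\cap R|$ and $\sum_\lambda\lambda\,\#I'_\lambda\le|\sigma\cap S|$. For a unit vector $\xi$, (5) gives
$$\Big\|\sum_i\xi_i\psi_i\Big\|^2\le\sum_\lambda2\lambda\,\|Q|_{I_\lambda\times I_\lambda'}\|^2\le C\big(|\tau\cap R|+|\sigma\cap S|\big)\log M .$$
The functions $\phi_i$ span a space of dimension at most $k_{\tau\sigma}$. If $\Pi$ is the orthogonal projection onto it, the last bound implies
$$\sum_i\|\Pi\psi_i\|^2\le Ck_{\tau\sigma}\big(|\tau\cap R|+|\sigma\cap S|\big)\log M.\tag{11}$$

Since $\langle\phi_i,\psi_i\rangle=\langle\phi_i,\Pi\psi_i\rangle$, Cauchy–Schwarz with (10) and (11) gives $\Gamma_1^2\le C\mathcal K\mathcal D\,M^{-1}\log M$. Exchanging rows and columns gives the same bound for $\Gamma_2$. Therefore $\mathcal K\mathcal D\ge cM^3/\log M$, and $|R|=M$. ∎

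**Proposition 3.4.** *Let $\mu$ be a modulus with $\mu(s)/s\to\infty$ as $s\to0$. There is a channel field with modulus $\mu$ and $|v|\le1$, smooth in the open cube and with unique streamlines, which has the following property.*

*For each small $t>0$ there is $\epsilon>0$ such that, if $h\le t\epsilon^{5/2}$ and $\|A^{-1}-H\|\le t\|A^{-1}\|$, then on any partition*
$$\operatorname{st}(H)\,\operatorname{ov}(H)\ge\frac{c}{t^2\log^5(1/t)}.\tag{12}$$
*In particular,*
$$\operatorname{st}(H)\ge\frac{c}{t\log^{5/2}(1/t)}\ \text{ on any partition},\qquad\operatorname{st}(H)\ge\frac{c}{L\,t^2\log^5(1/t)}\ \text{ on any tree with }L\text{ levels}.$$
*If $\mu(s)=s^\alpha$ with $0<\alpha<1$, one can take $\epsilon\ge t^{C/(1-\alpha)}$.*

*Proof.* For $n\ge1$ let $M_n=2\cdot4^n$. With a large absolute constant $C_3$, choose $\epsilon_n>0$ such that
$$M_n^{C_3}\sqrt{\epsilon_n}\le\min\big(1,\mu(\sqrt{\epsilon_n})\big).\tag{13}$$
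This is possible because $\mu(s)/s\to\infty$. For $\mu(s)=s^\alpha$, take $\epsilon_n=M_n^{-2C_3/(1-\alpha)}$.

Fill at least half of the strip $(\frac1{n+1},\frac1n)\times(0,1)$ with disjoint translates of $\sqrt{\epsilon_n}\,\mathcal B$. Place in each a mixer with parameters $M_n$, $\epsilon_n$ and $\theta=M_n^{-C_1}$. Let $v$ be the sum of all mixers over all strips.

A mixer of strip $n$ is bounded by $M_n^C\sqrt{\epsilon_n}$, and its gradient by $M_n^C$. By (1) and (13), it has modulus $\mu/2$ and is bounded by $1/M_n$. The supports are disjoint, so the series converges uniformly to a channel field with modulus $\mu$. Each compact subset of $\Omega$ meets finitely many mixers, so the field is smooth in $\Omega$. No streamline enters or leaves a box, so streamlines are unique.

Given $t$, let $n$ be the largest integer with $t\le c_1M_n^{-1/2}$, where $c_1$ is a small constant. Then $M_n\asymp t^{-2}$ and $n\asymp\log(1/t)$. Take $\epsilon=\epsilon_n$.

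The operator $\mathcal H=JHJ^*$ has the block structure of $H$, with clusters replaced by unions of dual cells. Lemma 1.2 gives $\|G-\mathcal H\|\le Ct$. By Lemma 3.2, each mixer of strip $n$ satisfies
$$\|\mathcal H|_{R\times S}-W\otimes T\|\le Ct+C/M_n\le\tfrac12c_0M_n^{-1/2}$$
once $c_1$ and $t$ are small. So Lemma 3.3 applies to each of them.

The sets $R$ of these mixers are disjoint, as are the sets $S$, and $\sum|R|\ge c/n^2$. Since $|\Omega_i|\le C/N$, we have $\sum\mathcal K\le C\operatorname{st}(H)$ and $\sum\mathcal D\le C\operatorname{ov}(H)$. By Cauchy–Schwarz,
$$C\sqrt{\operatorname{st}(H)\operatorname{ov}(H)}\ge\sum\sqrt{\mathcal K\mathcal D}\ge\frac c{n^2}\sqrt{\frac{M_n}{\log M_n}} .$$
This is (12). ∎

The exponent 2 in (12) cannot be raised.

**Proposition 3.5.** *For every channel field, $0<t<1$ and $h\le ct\epsilon^{5/2}$, there is a sparse matrix $H$ with $\|A^{-1}-H\|\le t\|A^{-1}\|$, $\operatorname{st}(H)\le Ct^{-2}$ and $\operatorname{ov}(H)\le2$.*

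*Proof.* By the maximum principle for $G$ and $G^*$, the matrix $Z=J^*GJ$ is nonnegative, with row and column sums at most $Ch^3$. View it as a weighted bipartite graph on $2N$ vertices. Its Laplacian $\mathsf L$ has norm at most $Ch^3$.

By the theorem of Batson, Spielman and Srivastava [12, Theorem 1.1], for $0<s<1$ there is a reweighted subgraph with at most $CN/s^2$ edges whose Laplacian lies between $\mathsf L$ and $(1+s)\mathsf L$. Comparing off-diagonal blocks, its weight matrix $\tilde Z$ satisfies $\|Z-\tilde Z\|\le Csh^3$.

The matrix $D=J^*J$ is diagonal. Put $H=D^{-1}\tilde ZD^{-1}$, with blocks of size $1\times1$. Lemma 1.2 gives $\|A^{-1}-H\|\le C(s+h\epsilon^{-5/2})\|A^{-1}\|$. Take $s=ct$. ∎

**Remark 3.6.** For $\mu(s)=s^\alpha$, take $h\asymp t\epsilon^{5/2}$ in Proposition 3.4. Then $h\le t$ and $N\le t^{-C/(1-\alpha)}$. Along this sequence of problems, relative accuracy $h$ requires total storage at least $N^{1+c(1-\alpha)}$ on every partition. Quasi-linear storage is therefore impossible for this fixed Hölder field.

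**Remark 3.7.** If $\mu(s)=s\log(1/s)$ near $0$, then Propositions 2.2 and 3.4 apply to the same field. So Péclet-uniform exponential convergence on every pair of separated tubes does not imply a Péclet-robust hierarchical approximation of the inverse.

## 4. Conclusion

For three-dimensional fields $b=(1,v)$, the regularity question of [1] has different answers for one block and for the whole matrix. The estimate for separated tubes extends from $C^1$ to Osgood fields, and no other modulus controls its constant. A Péclet-robust approximation of the inverse with storage per unknown polylogarithmic in $1/t$ cannot be guaranteed under any modulus weaker than Lipschitz. In the worst case, a cluster tree then gains no more than its depth and logarithmic factors over sparsification.

We have not proved that Lipschitz regularity suffices for the whole matrix. Our matrix lower bounds concern meshes that resolve the diffusion. The storage bounds concern blockwise low-rank approximations of $A^{-1}$, and do not cover nested bases or factorized formats such as $\mathcal H$-LU.

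## References

[1] A. Saunier, L. Agelas, A. Anciaux Sedrakian, I. Ben Gharbia, X. Claeys, Hierarchical matrix approximability of inverse of convection dominated finite element matrices, arXiv:2512.04824.

[2] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003).

[3] S. Börm, Approximation of solution operators of elliptic partial differential equations by $\mathcal H$- and $\mathcal H^2$-matrices, Numer. Math. 115 (2010).

[4] M. Faustmann, J. M. Melenk, D. Praetorius, $\mathcal H$-matrix approximability of the inverses of FEM matrices, Numer. Math. 131 (2015).

[5] C. Ma, A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs, arXiv:2311.08761.

[6] S. Le Borne, $\mathcal H$-matrices for convection-diffusion problems with constant convection, Computing 70 (2003).

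[7] B. Engquist, H. Zhao, Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit, Comm. Pure Appl. Math. 71 (2018).

[8] A. Kumar, Nonuniqueness of trajectories on a set of full measure for Sobolev vector fields, arXiv:2301.05185.

[9] R. Colombo, A. Kumar, Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields, arXiv:2601.12096.

[10] K. L. Liss, K. Luan, C. Tan, Sharpness of the Osgood threshold for anomalous dissipation and non-uniqueness in passive scalar transport, arXiv:2611.24784.

[11] C. J. P. Johansson, G. Mescolini, Topological entropy is generically infinite for non-Lipschitz velocity fields, arXiv:2604.01077.

[12] J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, arXiv:0808.0163.

[13] A. Fathi, P. Pageault, Aubry–Mather theory for homeomorphisms, Ergodic Theory Dynam. Systems 35 (2015).

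[14] A. Horn, On the singular values of a product of completely continuous operators, Proc. Natl. Acad. Sci. USA 36 (1950).

[15] P. Li, S.-T. Yau, On the Schrödinger equation and the eigenvalue problem, Comm. Math. Phys. 88 (1983).
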